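\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\knorm}[1]{\left\|#1\right\|_{k}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\clL}{\mathcal L}
\newcommand{\clC}{\mathcal C}
\newcommand{\clG}{\mathcal G}
\newcommand{\rmD}{\mathrm D}
\newcommand{\rmd}{\mathrm d}
\newcommand{\ex}{\mathrm e}
\newcommand{\Id}{\mathbf 1}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfn}{\mathbf n}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}

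\begin{document}

\title[Stabilizability by switching point actuators]
{A short proof of the stabilizability of parabolic equations by switching point actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a theorem of Azmi, Kunisch, and Rodrigues. The theorem
concerns linear nonautonomous reaction--convection--diffusion equations in bounded
convex domains or tori of dimension at most three, with coefficients bounded in time
and regular in space. It states that any exponential decay rate, in the dual norm of
the energy space, can be achieved with finitely many Dirac actuators, only one of
which is active at a time. In the proof, the actuator visits the cells of a grid
periodically and stays in each cell for a time proportional to its volume. The input
is an explicit linear feedback. Stability follows from one energy estimate and an
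elementary sampling inequality, with no use of a nonswitching stabilizability result,
of optimal control, or of relaxation.
\end{abstract}

\maketitle

\section{Introduction}
This note is about the stabilization of the parabolic equation
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\partial}{\partial t}y-\nu\Delta y+ay+b\cdot\nabla y=u(t)\delta_{c(t)},\qquad t>0,\\
&y(0,\cdot)=y_0,\qquad \clG y|_{\partial\Omega}=0,
\end{align}
\end{subequations}
where $\nu>0$ and $\delta_x$ is the Dirac mass at $x$. The control consists of a
scalar input~$u$ and a piecewise constant path~$c$ with values in a finite subset
of~$\Omega$. Three settings are covered, in dimension $d\in\{1,2,3\}$. In the first
two, $\Omega\subset\bbR^d$ is a bounded open convex set, and the boundary conditions
are of Dirichlet type, $\clG=\Id$, or of Neumann type, $\clG=\bfn\cdot\nabla$, with
$\bfn$ the outward unit normal. In the third they are periodic, that is, $\Omega$ is
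a box regarded as a flat torus. As in~\cite{AKR}, the coefficients satisfy
\begin{equation}\label{ab}
\begin{gathered}
a\in L^\infty(\bbR_+,\clC^1(\overline\Omega)),\qquad
b\in L^\infty(\bbR_+,\clC^2(\overline\Omega))^d,\\
b\cdot\bfn=0\quad\text{on $\partial\Omega$ in the Neumann case.}
\end{gathered}
\end{equation}
The pivot space is $H=L^2(\Omega)$. The energy space $V$ is $W^{1,2}_0(\Omega)$,
$W^{1,2}(\Omega)$, or the periodic $W^{1,2}$ space, respectively. We set
\begin{equation}\label{defA}
A\coloneqq-\nu\Delta+\Id\colon V\to V',\qquad
\langle Av,\phi\rangle=(v,\phi)_V\coloneqq\nu(\nabla v,\nabla\phi)_{H^d}+(v,\phi)_H.
\end{equation}

\subsection{Main stabilizability result}
Our aim is a short proof of the main theorem of Azmi, Kunisch, and
Rodrigues~\cite[Thm.~1.1]{AKR}, which we obtain in the following form.

\begin{theorem}\label{T:main}
Let $\Omega$, the boundary conditions, and $\nu$ be as above, and let $\mu>0$ and
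$R\ge0$. There are a finite set $\bfx=\{x^1,\dots,x^M\}\subset\Omega$, a periodic
piecewise constant path $c\colon[0,+\infty)\to\bfx$, and a number $\lambda>0$,
depending on these data only, with the following property. For every $(a,b)$
satisfying~\eqref{ab} and
\begin{equation}\label{R}
\norm{a\Id+b\cdot\nabla}{L^\infty(\bbR_+,\clL(H,V'))}\le R,
\end{equation}
and for every $y_0\in V'$, system~\eqref{sys} with the input
\begin{equation}\label{feed}
u(t)=-\lambda\,\bigl(A^{-1}y(t)\bigr)(c(t))
\end{equation}
has a unique solution. The mapping $y_0\mapsto u$ is linear, and
\begin{equation}\label{goal}
\norm{y(t)}{V'}\le2\ex^{-\mu t}\norm{y_0}{V'}\quad\text{for all }t\ge0,\qquad
\norm{u}{L^2(\bbR_+,\bbR)}\le\lambda^{\frac12}\norm{y_0}{V'}.
\end{equation}
\end{theorem}

\begin{remark}
Every pair $(a,b)$ as in~\eqref{ab} satisfies~\eqref{R} for some $R$; see
Section~\ref{S:proof}. Hence Theorem~\ref{T:main} contains~\cite[Thm.~1.1]{AKR},
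with $C=2$ and $C_u=\lambda^{1/2}$. This includes the last assertion there: once the
domain, $\nu$, and $\mu$ are fixed, the number $M$ is determined by the bound~$R$.
Moreover, the domain need not be polygonal, the path does not depend on $y_0$, and the
input is a feedback, whereas the control in~\cite{AKR} is of open-loop type.
\end{remark}

\subsection{Approach}
The proof in~\cite{AKR} has three stages. It starts from the theorem of Kunisch,
Rodrigues, and Walter~\cite{KRW}, in which all actuators are active simultaneously.
It then makes the input essentially bounded, by means of an infinite-horizon optimal
control problem, a Riccati equation, a smoothing estimate for the adjoint state, and
Datko's theorem. Finally, it passes to a switching control through four successive
approximations taken from~\cite{AKR21}.

Here the switched system is estimated directly. We divide $\Omega$ into cells of
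diameter at most $h$, and during each period of length $h$ the actuator stays in each
cell for a time proportional to its volume. The time average of $w(t,c(t))^2$, with
$w=A^{-1}y$, is then a quadrature formula for the space-time average of $w^2$. The
former is what the feedback dissipates, and the latter is what the energy estimate
needs. Since these averages are compared with a constant independent of $h$, the gain
$\lambda$ can be fixed \emph{before} the grid. The equation then bounds $\dot w$
independently of $h$, and for small $h$ the diffusion absorbs the quadrature error.

\subsection{Related literature}
The closest earlier works are~\cite{AKR} and~\cite{KRW}. The variable $A^{-1}y$, the
form of the feedback~\eqref{feed}, and the energy estimate~\eqref{energy} come
from~\cite[Sect.~3]{KRW}, where they are used with static actuators.
Lemma~\ref{L:sample} below takes the place of the static
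inequality~\cite[Lem.~3.4]{KRW}. Absorbing the interpolation error of a nodal
feedback into the diffusion is the method of Azouani and Titi~\cite{AT}.

It is a known principle that a rapidly moving actuator behaves like a distributed
one. Castro and Zuazua~\cite{CZ} use it for the approximate controllability of the
heat equation; see also Khapalov~\cite{Kha} on mobile point controls. Biswas,
Bradshaw, and Jolly~\cite{BBJ} prove convergence of a nudging scheme for the
two-dimensional Navier--Stokes equations in which a window of volume averages cycles
quickly through the domain. Their proof follows a subdomain where the error is
dominant and controls a Dirichlet quotient. Dwell times proportional to prescribed
weights are the classical device of relaxed control; they appear in~\cite{AKR21} and,
for moving observations of conservative equations, in~\cite{HKT}. Asking a Lyapunov
function to decrease only along a sequence of times is also classical~\cite{AP}.
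Output-dependent switching for the Kuramoto--Sivashinsky equation is studied
in~\cite{KFL}, and switching controllability of autonomous systems in~\cite{Zua,CES}.
No result from these works is used in the proofs below. The contribution of this note
is the sampling argument, which makes the three stages described above unnecessary.

\subsection{Notation}
We put $\bbR_+=(0,+\infty)$ and $\bbN=\{0,1,\dots\}$. The Lebesgue measure of a set
$E$ is $|E|$, duality pairings are written $\langle\cdot,\cdot\rangle$, and
$\clL(X,Y)$ is the space of bounded linear operators from $X$ to $Y$. For an
interval~$I$, the space $W(I,X,Y)$ consists of the $f\in L^2(I,X)$ with
$\dot f\in L^2(I,Y)$. Piecewise constant functions have finitely many jumps in each
bounded interval.

\subsection{Contents}
Section~\ref{S:assum} lists the three properties of the equation that are used.
Section~\ref{S:switch} contains the stability proof, and Section~\ref{S:proof} checks
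the three properties for~\eqref{sys}. Section~\ref{S:hold}, which is not needed for
Theorem~\ref{T:main}, shows that the input can also be taken piecewise constant.
Section~\ref{S:final} closes with some comments.

\section{Assumptions}\label{S:assum}
Let $\Omega\subset\bbR^d$ be bounded, open, and nonempty, and let $H=L^2(\Omega)$. We
write the system as
\begin{equation}\label{abs}
\dot y+Ay+\Arc(t)y=u(t)\delta_{c(t)},\qquad y(0)=y_0\in V'.
\end{equation}

\begin{assumption}\label{A:A}
$V$ is a Hilbert space, dense in $H$, with $\norm{v}{H}\le\norm{v}{V}$, and
$A\colon V\to V'$ is given by $\langle Av,\phi\rangle=(v,\phi)_V$.
\end{assumption}

Let $\rmD(A)=A^{-1}H$, with the norm $\norm{Av}{H}$. Then $A$ acts as an isometric
isomorphism $\rmD(A)\to H$, $V\to V'$, and $H\to\rmD(A)'$. For $z\in H$ we have
\begin{equation}\label{norms}
\norm{z}{\rmD(A)'}\le\norm{z}{V'}\le\norm{z}{H},\qquad
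\norm{z}{V'}^2=\norm{A^{-1}z}{V}^2=(z,A^{-1}z)_H.
\end{equation}

\begin{assumption}\label{A:rc}
The mapping $t\mapsto\Arc(t)\in\clL(H,V')$ is weakly measurable, and
$\norm{\Arc(t)}{\clL(H,V')}\le\Crc$ for almost every $t>0$.
\end{assumption}

\begin{assumption}\label{A:Hol}
The elements of $\rmD(A)$ are continuous functions, and there is $L>0$ such that, for
all $v\in\rmD(A)$ and $x,x'\in\Omega$,
\[
|v(x)|\le L\norm{Av}{H},\qquad|v(x)-v(x')|\le L|x-x'|^{\frac12}\norm{Av}{H}.
\]
\end{assumption}

In particular, $\norm{\delta_x}{\rmD(A)'}\le L$ for all $x\in\Omega$. A
\emph{solution} of~\eqref{abs} is a function that belongs to $W((0,T),H,\rmD(A)')$
for all $T>0$, takes the initial value $y_0$, and satisfies the equation
in~$\rmD(A)'$. This is the class used in~\cite{AKR,KRW}.

Well-posedness is an instance of the theorem of J.-L.~Lions; see~\cite[Thm.~10.9]{Bre}
and~\cite[Ch.~III, Lem.~1.2]{Tem}. It reads as follows. Let $X\subset Y=Y'\subset X'$
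be separable Hilbert spaces with dense continuous inclusions. Let $q(t;\cdot,\cdot)$
be uniformly bounded bilinear forms on $X$, measurable in $t$, with
$q(t;z,z)\ge\alpha\norm{z}{X}^2-\kappa\norm{z}{Y}^2$ for some $\alpha>0$ and
$\kappa\ge0$. Then, for $y_0\in Y$ and $f\in L^2((0,T),X')$, exactly one
$y\in W((0,T),X,X')$ satisfies $\dot y+q(t;y,\cdot)=f$ and $y(0)=y_0$. Every element
$z$ of this space lies in $\clC([0,T],Y)$, and $\norm{z}{Y}^2$ is absolutely
continuous with derivative $2\langle\dot z,z\rangle$.

We take $X=H$ and $Y=V'$. Then $X'$ is $\rmD(A)'$, acting on $\phi\in H$ by
$\langle f,A^{-1}\phi\rangle$. For $\lambda\ge0$ and piecewise constant $c$, the form
\[
q(t;z,\phi)=(z,\phi)_H+\langle\Arc(t)z,A^{-1}\phi\rangle
+\lambda\,(A^{-1}z)(c(t))\,(A^{-1}\phi)(c(t))
\]
is bounded by $1+\Crc+\lambda L^2$, and
$q(t;z,z)\ge\frac12\norm{z}{H}^2-\frac12\Crc^2\norm{z}{V'}^2$. With $\lambda=0$ and
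$f=u\delta_c$, we see that~\eqref{abs} has a unique solution for each locally square
integrable $u$. With $\lambda>0$ and $f=0$, the same holds for the closed-loop
system~\eqref{abs},~\eqref{feed}. Finally,
\begin{equation}\label{chain}
\tfrac{\rmd}{\rmd t}\norm{z}{V'}^2=2\langle\dot z,A^{-1}z\rangle
\qquad\text{for all }z\in W((0,T),H,\rmD(A)').
\end{equation}

\section{Stabilizability with a switching feedback}\label{S:switch}
Assumptions~\ref{A:A}--\ref{A:Hol} are in force throughout this section.

\subsection{The path and an auxiliary inequality}\label{sS:path}
Given $h>0$, take a uniform grid of open cubes of diameter $h$ in $\bbR^d$. Let
$\Omega_1,\dots,\Omega_M$ be their nonempty intersections with $\Omega$. These sets
are open and disjoint, and they cover $\Omega$ up to a null set. Pick any points
$x^j\in\Omega_j$. Split $[0,h)$ into consecutive half-open intervals $J_1,\dots,J_M$,
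and define~$c$, by
\begin{equation}\label{path}
|J_j|=h\frac{|\Omega_j|}{|\Omega|},\qquad
c(t)\coloneqq x^j\quad\text{for }t\in kh+J_j,\quad k\in\bbN.
\end{equation}
We write $I_k\coloneqq(kh,kh+h)$, and $\knorm{\cdot}$ for the norm of $L^2(I_k,H)$ or
of $L^2(I_k,\bbR)$.

\begin{lemma}\label{L:sample}
Let $w\in W(I_k,\rmD(A),H)$ and $p(t)\coloneqq w(t,c(t))$. Then
\[
\knorm{w}^2\le3h^2\knorm{\dot w}^2+3|\Omega|L^2h\knorm{Aw}^2+3|\Omega|\knorm{p}^2.
\]
\end{lemma}

\begin{proof}
For $t\in I_k$ and almost every $s\in kh+J_j$, we decompose $w(t)$ on $\Omega_j$ as
\[
w(t)=\bigl(w(t)-w(s)\bigr)+\bigl(w(s)-w(s,x^j)\bigr)+p(s).
\]
The first term is $\int_s^t\dot w$, to which we apply the Cauchy--Schwarz inequality.
The second is bounded on $\Omega_j$ by $Lh^{1/2}\norm{Aw(s)}{H}$. Hence
\[
\norm{w(t)}{L^2(\Omega_j)}^2\le3h\norm{\dot w}{L^2(I_k\times\Omega_j)}^2
+3|\Omega_j|\left(L^2h\norm{Aw(s)}{H}^2+p(s)^2\right).
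\]
Integrate over $t\in I_k$ and average over $s\in kh+J_j$. Since
$h|\Omega_j|/|J_j|=|\Omega|$, this gives
\[
\norm{w}{L^2(I_k\times\Omega_j)}^2\le3h^2\norm{\dot w}{L^2(I_k\times\Omega_j)}^2
+3|\Omega|\int_{kh+J_j}\left(L^2h\norm{Aw(s)}{H}^2+p(s)^2\right)\rmd s.
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Exponential decay of the closed-loop system}
Given $\mu>0$, we first set
\begin{equation}\label{gain}
K\coloneqq\Crc+\mu,\qquad\lambda\coloneqq2|\Omega|K^4,\qquad N\coloneqq1+K+\lambda L^2,
\end{equation}
and then choose $h>0$ so small that
\begin{equation}\label{mesh}
6K^4\left(N^2h^2+|\Omega|L^2h\right)\le1.
\end{equation}

\begin{theorem}\label{T:abs}
Let $\lambda$, $h$, and $c$ be as in~\eqref{gain}, \eqref{mesh}, and~\eqref{path}.
For every $y_0\in V'$, the solution of~\eqref{abs} with the feedback~\eqref{feed}
satisfies
\[
\norm{y(t)}{V'}\le2\ex^{-\mu t}\norm{y_0}{V'}\quad\text{for all }t\ge0,\qquad
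\int_0^{+\infty}\ex^{2\mu t}u(t)^2\,\rmd t\le\lambda\norm{y_0}{V'}^2.
\]
\end{theorem}

\begin{proof}
Put $z\coloneqq\ex^{\mu t}y$, $w\coloneqq A^{-1}z$, and $p(t)\coloneqq w(t,c(t))$.
Then $\ex^{\mu t}u=-\lambda p$ and
\begin{equation}\label{z}
\dot z+Az+(\Arc-\mu\Id)z=-\lambda p\,\delta_c,\qquad
\norm{\Arc-\mu\Id}{\clL(H,V')}\le K.
\end{equation}
Because $|p|\le L\norm{z}{H}$ and $\norm{\delta_c}{\rmD(A)'}\le L$, the equation shows
that
\[
\norm{\dot w}{H}=\norm{\dot z}{\rmD(A)'}\le N\norm{z}{H}.
\]
So Lemma~\ref{L:sample}, with $Aw=z$, and the choice of $\lambda$ and $h$ yield
\begin{equation}\label{absorb}
\tfrac12K^4\knorm{w}^2
\le\tfrac32K^4\left(N^2h^2+|\Omega|L^2h\right)\knorm{z}^2+\tfrac32K^4|\Omega|\knorm{p}^2
\le\tfrac14\knorm{z}^2+\lambda\knorm{p}^2.
\end{equation}

Next, we test~\eqref{z} with $2w$ and use~\eqref{chain}. We have
$\langle Az,w\rangle=\norm{z}{H}^2$, $\langle\delta_c,w\rangle=p$, and
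\[
2|\langle(\Arc-\mu\Id)z,w\rangle|\le2K\norm{z}{H}\norm{z}{V'}
\le\norm{z}{H}^2+K^2\norm{z}{V'}^2.
\]
Together with $\norm{z}{V'}^2=(z,w)_H$, this gives
\begin{equation}\label{energy}
\tfrac{\rmd}{\rmd t}\norm{z}{V'}^2+\norm{z}{H}^2+2\lambda p^2
\le K^2\norm{z}{V'}^2\le\tfrac12\norm{z}{H}^2+\tfrac12K^4\norm{w}{H}^2.
\end{equation}
Integrating over $I_k$ and inserting~\eqref{absorb}, we arrive at
\begin{equation}\label{period}
\norm{z(kh+h)}{V'}^2+\tfrac14\knorm{z}^2+\lambda\knorm{p}^2\le\norm{z(kh)}{V'}^2,
\qquad k\in\bbN.
\end{equation}

Summation over $k$ gives $\lambda\int_0^{+\infty}p^2\,\rmd t\le\norm{y_0}{V'}^2$,
which is the bound for the input. It also gives
$\norm{z(kh)}{V'}\le\norm{y_0}{V'}$ for all $k$. Finally, $K^2h\le1$ by~\eqref{mesh},
so the first inequality in~\eqref{energy} implies
\[
\norm{z(t)}{V'}^2\le\ex^{K^2h}\norm{z(kh)}{V'}^2\le4\norm{y_0}{V'}^2,
\qquad kh\le t\le kh+h.\qedhere
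\]
\end{proof}

\section{Proof of Theorem~\ref{T:main}}\label{S:proof}
System~\eqref{sys} is~\eqref{abs} with $A$ as in~\eqref{defA} and
$\Arc=(a-1)\Id+b\cdot\nabla$.

\subsection{Verification of Assumptions~\ref{A:A}--\ref{A:Hol}}
Assumption~\ref{A:A} is immediate from~\eqref{defA}. For $z,\phi\in V$, integration by
parts gives
\[
(az+b\cdot\nabla z,\phi)_H=\bigl(z,a\phi-\nabla\cdot(b\phi)\bigr)_H.
\]
There is no boundary term, since $\phi$ or $b\cdot\bfn$ vanishes on $\partial\Omega$,
or $\Omega$ is a torus. By~\eqref{ab}, the right-hand side is measurable in $t$ and
bounded by a constant times $\norm{z}{H}\norm{\phi}{V}$. It defines
$a\Id+b\cdot\nabla$ as an operator from $H$ to $V'$, and~\eqref{R} holds for some~$R$.
By~\eqref{norms}, Assumption~\ref{A:rc} holds with $\Crc\coloneqq R+1$.

In a bounded open convex set, the weak solution of $-\nu\Delta v+v=f\in L^2(\Omega)$
under homogeneous Dirichlet or Neumann conditions belongs to $W^{2,2}(\Omega)$;
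see~\cite[Thms.~3.2.1.2 and~3.2.1.3]{Gri}. On the torus this follows from Fourier
series. By the closed graph theorem, the inclusion $\rmD(A)\subset W^{2,2}(\Omega)$
is continuous. Since $\Omega$ is a Lipschitz domain and $d\le3$, the Sobolev
embeddings
\[
W^{2,2}(\Omega)\hookrightarrow W^{1,6}(\Omega)\hookrightarrow\clC^{0,\frac12}(\overline\Omega)
\]
give Assumption~\ref{A:Hol}, with $L$ depending only on $\Omega$, $\nu$, and the
boundary conditions.

\subsection{Conclusion}
Theorem~\ref{T:abs} applies and gives~\eqref{goal}. The mapping $y_0\mapsto u$ is
linear because the closed-loop system is linear and uniquely solvable. The
conditions~\eqref{gain} and~\eqref{mesh} involve only $|\Omega|$, $L$, and
$K=R+1+\mu$. Hence $\lambda$, $h$, $\bfx$, and $c$ depend on $(a,b)$ only through
$R$, and they do not depend on $y_0$. Counting the cubes that meet $\Omega$ gives
$M\le(2+\sqrt d\,h^{-1}\operatorname{diam}\Omega)^d$.\qed

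\section{Piecewise constant inputs}\label{S:hold}
The input constructed in~\cite[Sect.~3]{AKR} is also bounded and piecewise constant,
although~\cite[Thm.~1.1]{AKR} does not state this. The same properties are obtained
here by updating the feedback only once per period.

\begin{proposition}\label{P:hold}
Let Assumptions~\ref{A:A}--\ref{A:Hol} hold, let $\mu>0$, and let $K$ and $\lambda$ be
as in~\eqref{gain}. There is $h_1>0$, depending only on $(|\Omega|,L,\Crc,\mu)$, with
the following property. If $0<h\le h_1$, $c$ is as in~\eqref{path}, and
\[
u(t)\coloneqq-\frac{\lambda}{|\Omega_j|}\int_{\Omega_j}A^{-1}y(kh)\,\rmd x
\qquad\text{for }t\in kh+J_j,
\]
then the solution of~\eqref{abs} satisfies, for all $t\in kh+J_j$, $k\in\bbN$, and
$1\le j\le M$,
\[
\norm{y(t)}{V'}\le(2+4K^2)^{\frac12}\ex^{-\mu t}\norm{y_0}{V'},\qquad
|u(t)|\le\lambda|\Omega_j|^{-\frac12}\ex^{-\mu kh}\norm{y_0}{V'}.
\]
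\end{proposition}

\begin{proof}
The input and the solution are defined one period after the other. Let $h\le1$, and
define $z$, $w$, and $p$ as in the proof of Theorem~\ref{T:abs}. For $s\in kh+J_j$,
let $m(s)$ be the mean of $w(kh)$ over $\Omega_j$. Then $p(s)-m(s)$ is the mean over
$\Omega_j$ of $(w(s,x^j)-w(s))+(w(s)-w(kh))$. Bounding the two terms as in
Lemma~\ref{L:sample}, integrating in $s$, and summing over $j$, we find
\[
\knorm{p-m}^2\le2L^2h\knorm{z}^2+2|\Omega|^{-1}h^2\knorm{\dot w}^2.
\]
On $I_k$, the function $z$ solves~\eqref{z} with the additional force $g\delta_c$,
where
\[
g\coloneqq\ex^{\mu t}u+\lambda p
=\lambda\ex^{\mu(t-kh)}(p-m)-\lambda\bigl(\ex^{\mu(t-kh)}-1\bigr)p.
\]
Below, $C_1$ and $C_2$ depend only on $(|\Omega|,L,\Crc,\mu)$. From
$|p|\le L\norm{z}{H}$ and the equation,
\[
\knorm{g}\le C_1\left(h^{\frac12}\knorm{z}+h\knorm{\dot w}\right),\qquad
\knorm{\dot w}\le N\knorm{z}+L\knorm{g}.
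\]
If $2C_1Lh\le1$, it follows that $\knorm{g}\le C_2h^{1/2}\knorm{z}$ and
$\knorm{\dot w}\le C_2\knorm{z}$. Thus the first inequality in~\eqref{absorb} holds
with $C_2$ in place of $N$. The upper bounds in~\eqref{energy} acquire the extra
term $2gp$, and $\int_{I_k}2|gp|\,\rmd t\le2C_2Lh^{1/2}\knorm{z}^2$. Hence~\eqref{period}
remains true provided that
\[
\tfrac32K^4\left(C_2^2h^2+|\Omega|L^2h\right)+2C_2Lh^{\frac12}\le\tfrac14,
\]
which is the case for all small $h$. Then $\norm{z(kh)}{V'}\le\norm{y_0}{V'}$ and
$\knorm{z}^2\le4\norm{y_0}{V'}^2$. Integrating
$\frac{\rmd}{\rmd t}\norm{z}{V'}^2\le K^2\norm{z}{H}^2+2|gp|$ from $kh$ to $t$ gives
\[
\norm{z(t)}{V'}^2\le\norm{y_0}{V'}^2+\left(K^2+\tfrac14\right)\knorm{z}^2
\le(2+4K^2)\norm{y_0}{V'}^2.
\]
The bound for $u$ follows from the Cauchy--Schwarz inequality and
$\norm{A^{-1}y(kh)}{H}\le\norm{y(kh)}{V'}\le\ex^{-\mu kh}\norm{y_0}{V'}$.
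\end{proof}

\section{Final comments}\label{S:final}
The number of actuators in Theorem~\ref{T:main} depends on the rate $\mu$, which
in~\cite[Thm.~1.1]{AKR} is also fixed beforehand. This dependence cannot be avoided,
by the usual multiplicity argument (cf.~\cite[Prop.~1.2]{AKR21}). Take
$\Omega=(0,\pi)^2$, Dirichlet conditions, $a=0$, $b=0$, and an odd integer $n\ge M$.
The number $5^n$ is a sum of two positive squares in $n+1$ ordered ways, so the
eigenvalue $\nu5^n$ of $-\nu\Delta$ has multiplicity larger than $M$. For any $M$
points, some corresponding eigenfunction $\phi\ne0$ therefore vanishes at all of them.
With $y_0=\phi$, every control supported at these points gives
$\langle y(t),\phi\rangle=\exp(-\nu5^nt)\norm{\phi}{H}^2$. So no rate $\mu>\nu5^n$ is
attainable with $M$ actuators.

No attempt has been made to minimize $M$ or the switching frequency, and
condition~\eqref{mesh} is only sufficient. The argument is specific to actuators that
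sample the whole domain. It does not replace the conditional result for abstract
actuators in~\cite[Thm.~3.5]{AKR}, and it does not address the receding horizon
analysis of that paper.

\end{document}
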